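# Deterministic Strategies for Hypotheses Selection: Tight Approximation Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the nonrandomized version of a selection problem in probabilistic inference. The input consists of $n$ weighted hypotheses $H_j$, $m$ possible observations, and the explicit matrix of conditional probabilities. One has to assign a fixed list of hypotheses to every observation so that each $H_j$, when true, is missed with probability at most $\varepsilon_j$. Let OPT be the smallest worst-case expected weight of such a list, in units of the largest weight. We show that, if the error bounds may be exceeded by a factor $1+\eta$, where $0<\eta\le1$, then weight $\mathrm{OPT}+O(1/\eta)$ is achievable in time polynomial in the input length and $1/\eta$. The additive term does not depend on $m$, $n$, or the probabilities. With exact error bounds we achieve $2\,\mathrm{OPT}+1$. Unless P = NP, neither the order $1/\eta$ nor the factor 2 can be improved, even for unit weights and a common error bound. The main tool is a rounding theorem for lotteries over sets of arbitrary size, whose proof extends the spectral walk of Guo, Fang, and Lu.

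**Keywords:** probabilistic inference, confidence sets, approximation algorithms, discrepancy, rounding of linear programs

## 1. Introduction

A player sees one of $m$ *observations* $O_k$ and has to say which of $n$ *hypotheses* $H_j$ may have produced it. The probabilities $p_{kj}=P(O_k|H_j)$ are known. The answer is a list of hypotheses. It should be short, and it should contain the true hypothesis, the *target*, with probability at least $1-\varepsilon_j$ when the target is $H_j$. Bergkvist et al. (2006) optimized the worst-case expected weight of the list by a linear program in $mn$ variables. In statistical language, the result is a confidence set of minimax expected size (Evans et al., 2005; Schafer and Stark, 2009).

Such a solution is randomized, whereas a user normally wants a table with one fixed answer for each observation. Bergkvist et al. argue that their method is practicable because only $O(m+n)$ variables need be fractional. Statisticians have long constructed nonrandomized confidence sets for special models, see for example Crow (1956). However, a few fractional variables can carry the entire error budget, and then the linear program says little about the best table. We ask how close an efficient algorithm can come to the best *deterministic* strategy. Let OPT be the worst-case expected list weight of that strategy, with the largest weight scaled to 1. The answer has four parts:

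- With error bounds $(1+\eta)\varepsilon_j$, for any $0<\eta\le1$, we reach $\mathrm{OPT}+O(1/\eta)$ in time polynomial in the input length and $1/\eta$ (Theorem 6). For unit weights, any fixed slack thus brings us within a constant number of hypotheses of the optimum, however large the model is.

- With the exact bounds $\varepsilon_j$ we reach $2\,\mathrm{OPT}+1$ (Theorem 7).

- Unless P = NP, the factor 2 is best possible, and so is the order $1/\eta$ for small $\eta$ (Theorems 8 and 9).

- The first result comes from a general rounding theorem (Theorem 5). Each of $n$ parties has a lottery over sets of cost at most 1, under its own additive costs. One can pick a set for every party and modify it at cost at most $\eta$, so that *every* item is used its expected number of times, up to $O(1/\eta)$. This order is optimal unconditionally.

Section 2 sets up the problem. Sections 3 and 4 prove the rounding theorem and the main result. Section 5 treats exact error bounds, Section 6 gives the lower bounds, and Section 7 notes consequences for scheduling and set systems. The constants and the degree of the running time in Theorem 6 are large, and we do not claim that this algorithm is practical.

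We know of no earlier approximation results for the deterministic problem, but standard rounding methods give some. The method of Lenstra et al. (1990) loses an additive constant at the price of doubling the errors. Independent rounding (Raghavan and Thompson, 1987) of the program in Section 2 loses $O(\sqrt{\mathrm{OPT}\log n}+\log n)$. Rounding theorems in the tradition of Beck and Fiala (1981) have errors that grow with the size of the sets (Nguyen et al., 2016; Cembrano et al., 2025). So does the bound from the recently solved Komlós problem. Our sets can have size $m$, and we remove this dependence. Related trade-offs between fairness and extra copies of goods were studied by Barman et al. (2025).

Section 3 follows the Komlós algorithm of Guo et al. (2026), see also Bansal (2026), which builds on Bansal and Jiang (2025) and Guillen and Kobzar (2026). The release of dominant entries, the Gram matrix, and the control of its top eigenvalue are taken from there. What we add is a barrier for fourth moments of whole groups of rows, and the correction scheme of Section 4 that turns such moment bounds into a worst-case guarantee. Section 5 combines known tools, which are credited there.

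## 2. Hypothesis Selection Without Randomization

Every $H_j$ has a weight $w_j\in(0,1]$ and an error bound $\varepsilon_j\in(0,1)$, and $\sum_kp_{kj}=1$. A *strategy* is a matrix $X\in[0,1]^{m\times n}$, where $x_{kj}$ is the probability to discard $H_j$ upon $O_k$.

**Definition 1** *The* error *of $X$ for $H_j$ and the* size *of $X$ are*
$$\mathrm{err}_j(X)=\sum_kp_{kj}x_{kj},\qquad \mathrm{size}(X)=\max_j\sum_kp_{kj}\sum_iw_i(1-x_{ki}).$$
*A strategy is* deterministic *if all its entries are 0 or 1.* OPT *is the minimum size of a deterministic strategy with $\mathrm{err}_j(X)\le\varepsilon_j$ for all $j$.*

Comments:

(1) The *exclusiveness* maximized by Bergkvist et al. (2006) equals $\sum_iw_i-\mathrm{size}(X)$. Hence our additive bounds hold for it as well.

(2) If each row sum $\sum_iw_ix_{ki}$ changes by at most $\Delta$, then so does the size, because the columns of $(p_{kj})$ are probability vectors. We will always control the row sums.

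(3) All inputs, including $\eta$, are rational. All algorithms are deterministic, and all constants hidden by $O(\cdot)$ are absolute. We write $a_+=\max\{a,0\}$.

**Example 1** *Let $m=2$, and let $p_{kj}=1/2$, $w_j=1$, $\varepsilon_j=0.2$ throughout. A randomized strategy has size $0.8n$. A deterministic strategy cannot discard anything, even with doubled error bounds, and has size $n$.*

We therefore need a stronger linear program. A *lottery* is a probability distribution on $\{0,1\}^m$, given by an explicit list.

**Proposition 2** *For $0<\eta\le1$ we can compute, in time polynomial in the input length and $1/\eta$, a lottery for every $j$ with the following properties. Each vector $v$ in the $j$th lottery satisfies $\sum_kp_{kj}v_k\le(1+\eta)\varepsilon_j$. The matrix $\bar X$ whose columns are the means of the lotteries has $\mathrm{size}(\bar X)\le\mathrm{OPT}$.*

**Proof** Let $\Gamma=\lceil m/\eta\rceil$. Call $v\in\{0,1\}^m$ admissible for $j$ if $\sum_k\lfloor \Gamma p_{kj}/\varepsilon_j\rfloor v_k\le\Gamma$. Every vector with error at most $\varepsilon_j$ is admissible, and every admissible vector has error at most $(1+m/\Gamma)\varepsilon_j\le(1+\eta)\varepsilon_j$.

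The admissible vectors correspond to the source-sink paths in the usual acyclic graph of the knapsack dynamic program, which has $O(m\Gamma)$ arcs. Take a unit flow in each of these $n$ graphs, and let $\bar x_{kj}$ be the flow on the arcs of graph $j$ that set $v_k=1$. Minimizing $\mathrm{size}(\bar X)$ is a linear program with value at most OPT. Path decompositions of the flows are the lotteries. ■

## 3. Balancing Fourth Moments

The next lemma finds one sign vector that looks random, in the sense of fourth moments, to each of many groups of linear forms. At the same time it satisfies a bound of Beck–Fiala type.

**Lemma 3** *Let $I$ be a finite set of groups. Group $i$ consists of finitely many vectors $\alpha_r\in\mathbb Q^N$, $r\in R_i$, with rational weights $\pi_r\ge0$, such that*
$$\|\alpha_r\|_2\le1,\qquad \sum_{r\in R_i}\pi_r\le1,\qquad \sum_{i\in I}\sum_{r\in R_i}\pi_r\alpha_{rj}^2\le1\quad\text{for all } j.\tag{1}$$
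*Let $A$ be a rational matrix with $N$ columns, each of $\ell_1$-norm at most $t$. Then we can find $\sigma\in\{-1,1\}^N$ in polynomial time such that*
$$\|A\sigma\|_\infty=O(t)\qquad\text{and}\qquad\sum_{r\in R_i}\pi_r(\alpha_r\cdot\sigma)^4=O(1)\quad\text{for all } i.$$

**Proof** *Bookkeeping:* Define $b_{ij}=\sum_{r\in R_i}\pi_r\alpha_{rj}^2$ and the seminorms $\|x\|_i=(\sum_{r\in R_i}\pi_r(\alpha_r\cdot x)^4)^{1/4}$. The nonnegative matrix $(b_{ij})$ has row and column sums at most 1, hence spectral norm at most 1. The unit vectors satisfy $\|e_j\|_i\le b_{ij}^{1/4}$.

We move a point $x\in[-1,1]^N$, starting at 0, in steps of length at most $\delta$, where $\delta$ is fixed later. Coordinate $j$ is *alive* while $|x_j|<1-\delta$. Afterwards it is dead and does not move. Let $J$ be the set of alive coordinates.

Group $i$ *tracks* some alive coordinates, initially those with $b_{ij}>0$. Let $\beta_i\in\mathbb R^J$ have the entries $b_{ij}$ on the tracked coordinates and 0 elsewhere. The *level* $\rho_i$ is the power of 4 with $\rho_i/4<\|\beta_i\|_1\le\rho_i$. Groups that track nothing are ignored.

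Before each step we clean up. First, dead coordinates cease to be tracked. Then, as long as some tracked $j$ has $b_{ij}>\rho_i/256$, group $i$ *releases* $j$, that is, stops tracking it for good, and updates its level. At most 256 releases occur at each level $\rho$. Hence
$$\sum_{j\text{ released by }i}\|e_j\|_i\le256\sum_\rho\rho^{1/4}=O(1),\tag{2}$$
and after a cleanup we have
$$\|\beta_i\|_2^2\le\|\beta_i\|_1^2/64.\tag{3}$$
A *phase* of group $i$ is a maximal sequence of steps at the same level. Within a phase, a coordinate ceases to be tracked only by dying.

*The potential:* Consider a phase of group $i$ that begins at the point $x^0$ with tracked set $T$. Put $\kappa=1000$. For $r\in R_i$ let
$$\mu_r=\sum_{j\in T}\alpha_{rj}^2,\qquad Y_r=\sum_{j\in T}\alpha_{rj}(x_j-x_j^0),\qquad G_r=Y_r^2+\kappa\sum_{j\in T}\alpha_{rj}^2(\kappa+1-x_j^2),$$
and define
$$F_i=\frac1{4\kappa^4\rho_i}\sum_{r\in R_i}\pi_rG_r^2,\qquad W_i=\rho_i(1+F_i^6).$$
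We always have $G_r\ge Y_r^2+\kappa^2\mu_r$. At $x^0$ we have $G_r\le2\kappa^2\mu_r$. Since $\sum_r\pi_r\mu_r^2\le\sum_r\pi_r\mu_r\le\rho_i$, every phase begins with $F_i\le1$.

On $\mathbb R^J$ define
$$M_0=\sum_iW_i\beta_i\beta_i^T,\qquad M=M_0+\tfrac1N\mathbf 1\mathbf 1^T.$$
Let $\lambda$ be the largest eigenvalue of $M$, and let
$$\Phi=\lambda+\sum_i\big(F_i-4\rho_i^{-1/2}\big)_+^4.$$
Initially $\Phi\le3$. We will maintain $\Phi\le4$.

A cleanup does not increase $\Phi$. The entries of $\beta_i$ can only decrease. If the phase of $i$ continues, $F_i$ is unchanged. If a new phase begins, the penalty term of $i$ becomes zero, and the new $W_i$ is at most half the old level, hence below the old $W_i$. Thus the new $M$ is nonnegative and entrywise at most a principal submatrix of the old one, and $\lambda$ does not increase.

*Smoothness:* The nonnegative matrix $M_0$ has a nonnegative unit top eigenvector, whose coordinate sum is at least 1. So $\lambda\ge\lambda_{\max}(M_0)+1/N$. By interlacing, the second eigenvalue of $M$ is at most $\lambda_{\max}(M_0)$. Hence $\lambda$ is simple, with gap at least $1/N$.

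On the cube, $G_r$ and its derivatives in unit directions are $O(N\mu_r)$. Therefore $F_i$ and its derivatives are $O(N^2)$, whatever the level is, and $M$ and its derivatives have norm $O(N^{12})$. The first three derivatives of a simple eigenvalue are polynomially bounded in these norms and the inverse gap. So, between cleanups, the directional derivatives of $\Phi$ of orders 1 to 3 are bounded by some $B\ge1$ that is a fixed polynomial in $N$ and $|I|$.

*Curvature of one group:* Primes denote derivatives in a direction $d\in\mathbb R^J$, extended by zeros. For a quadratic form $Q$, let $\bar Q$ be its diagonal part. Indices $r$ with $\mu_r=0$ have $G_r=0$ and can be omitted. For the others put
$$g=\sum_{j\in T}\alpha_{rj}d_j,\qquad h=\sum_{j\in T}\alpha_{rj}^2x_jd_j,\qquad Q_r(d)=g^2+h^2/\mu_r.$$
Then $\bar Q_r(d)\le2\sum_{j\in T}\alpha_{rj}^2d_j^2$. From $G_r'=2Y_rg-2\kappa h$ and Cauchy–Schwarz we get $G_r'^2\le4G_rQ_r$. Moreover,
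$$G_r''=2g^2-2\kappa\sum_{j\in T}\alpha_{rj}^2d_j^2\le2Q_r-\kappa\bar Q_r.$$
Let $Q_i=(4\kappa^4\rho_i)^{-1}\sum_{r\in R_i}\pi_rG_rQ_r$, a positive semidefinite form. Another use of Cauchy–Schwarz gives $F_i'^2\le16F_iQ_i$, and
$$F_i''\le12Q_i-2000\bar Q_i\le500(Q_i-4\bar Q_i).\tag{4}$$
Since $W_i\ge\rho_iF_i^6$, it follows that
$$W_i''+\frac{4W_i'^2}{W_i}\le174\rho_iF_i^4F_i'^2+6\rho_iF_i^5F_i''\le\rho_iF_i^5(2856Q_i-12000\bar Q_i)\le3000\rho_iF_i^5(Q_i-4\bar Q_i).\tag{5}$$

*A good direction:* Call a row of $A$ *heavy* if its alive entries have $\ell_1$-norm above $16t$. Suppose that $|J|\ge2$ and $\Phi\le4$. We claim that some $d\ne0$ is orthogonal to all heavy rows and satisfies $\Phi'=0$ and $\Phi''\le0$.

Let $y=y_1,y_2,\dots$ be an orthonormal eigenbasis of $M$, with eigenvalues $\lambda=\lambda_1>\lambda_2\ge\cdots$. We impose three sets of linear conditions on $d$.

(a) It is orthogonal to the heavy rows. There are at most $|J|/16$ of them.

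(b) $F_i'=0$ for every group with $F_i\ge4\rho_i^{-1/2}$. Such a group contributes $W_i\|\beta_i\|_1^2\ge256$ to $\mathbf 1^TM\mathbf 1\le4|J|$. So there are at most $|J|/64$ of them.

(c) $y_l^TM'y=0$ whenever $\lambda_l>\lambda/2$. By (3), $\operatorname{tr}M_0\le\mathbf 1^TM_0\mathbf 1/64\le\lambda|J|/64$. So, by interlacing, there are at most $1+|J|/32$ such $l$.

These conditions leave a subspace of dimension greater than $|J|/4$. On it, $\lambda'=y^TM'y=0$, and hence $\Phi'=0$. The perturbation formula for a simple eigenvalue and (c) give
$$\lambda''=y^TM''y+2\sum_{l\ge2}\frac{(y_l^TM'y)^2}{\lambda-\lambda_l}\le y^TM''y+\frac4\lambda\|M'y\|_2^2.$$
The matrix with columns $\sqrt{W_i}\beta_i$ has squared norm at most $\lambda$, and $M'y=\sum_iW_i'(\beta_i\cdot y)\beta_i$. Therefore $\|M'y\|_2^2\le\lambda\sum_i(\beta_i\cdot y)^2W_i'^2/W_i$, and
$$\lambda''\le\sum_i(\beta_i\cdot y)^2\big(W_i''+4W_i'^2/W_i\big).$$
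By (b), the penalty term of group $i$ has second derivative $4(F_i-4\rho_i^{-1/2})_+^3F_i''$. Now (4) and (5) yield $\Phi''\le Q(d)-4\bar Q(d)$, where $Q$ is a nonnegative combination of the $Q_i$ with coefficients independent of $d$.

Rescale the coordinates so that all nonzero diagonal entries of $Q$ are 1. (The other rows of $Q$ vanish.) The trace is then at most $|J|$, so at most $|J|/4$ eigenvalues exceed 4. Our subspace contains a nonzero vector orthogonal to their eigenvectors. It satisfies $Q\le4\bar Q$, which proves the claim.

*The steps:* Let $E$ be the sum of $\nabla\Phi\nabla\Phi^T$ and of $aa^T/t^2$ over all heavy rows $a$, restricted to $J$. By the claim, $\nabla^2\Phi+B\delta^{-4}E$ has a nonpositive eigenvalue. An eigenvector computation with inverse-polynomial accuracy gives a rational $d$ with $1/2\le\|d\|_2\le1$ on which this form is at most $\delta$. Then $\Phi''\le\delta$, $|\Phi'|\le2\delta^2$, and $|a\cdot d|\le2t\delta^2$ for the heavy rows.

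Choose the sign of $d$ so that $x\cdot d\ge0$, and move to $x+\delta d$. The point stays in the cube, $\|x\|_2^2$ grows by at least $\delta^2/4$, and $\Phi$ grows by at most $O(B\delta^3)$. So $|J|\le1$ after at most $4N/\delta^2$ steps. If $\delta$ is a small enough constant multiple of $1/(NB)$, the total growth of $\Phi$ is at most 1, as required. All vectors $d$ can be taken from a fixed grid of inverse-polynomial mesh, so the bit complexity is polynomial.

*The result:* At the end, round all coordinates to the nearest sign. This changes $x$ by at most $N\delta+1\le2$ in $\ell_1$-norm. A row of $Ax$ changes by at most $8Nt\delta$ while it is heavy, by at most $32t$ afterwards, and by at most $2t$ in the rounding. Hence $\|A\sigma\|_\infty=O(t)$.

Since $\Phi\le4$, we always have $F_i\le6\rho_i^{-1/2}$. The movement of the tracked coordinates during a phase of level $\rho$ therefore has seminorm
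$$\Big(\sum_{r\in R_i}\pi_rY_r^4\Big)^{1/4}\le(4\kappa^4\rho F_i)^{1/4}=O(\rho^{1/8}).$$
These terms sum to $O(1)$ over the phases. Movements of released coordinates contribute $O(1)$ by (2), and the rounding contributes at most 2. Thus $\|\sigma\|_i=O(1)$. ■

## 4. Rounding With Small Corrections

Signs alone cannot balance a matrix with long columns up to a constant. We now allow every column to alter some of its entries, within a small budget. Columns may have very different costs in the same row. The idea is that the imbalance of a block of entries is repaired only by entries that are no more expensive.

**Lemma 4** *Let $a_{kj}\in[-1,1]$ and $c_{kj}\ge0$ be rational, with $\sum_kc_{kj}|a_{kj}|\le1$ for every column $j$, and let $0<\eta\le1$. In polynomial time we can find signs $\sigma_j$ and numbers $z_{kj}$ with $|z_{kj}|\le|a_{kj}|$ such that:*

*(i) $|\sum_jz_{kj}|=O(1/\eta)$ for every row $k$;*

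*(ii) $\sum_kc_{kj}|z_{kj}-\sigma_ja_{kj}|=O(\eta)$ for every column $j$;*

*(iii) $z_{kj}=\sigma_ja_{kj}$ whenever $c_{kj}>\eta$.*

**Proof** The entries with $c_{kj}>\eta$ form a matrix $A$ whose columns have $\ell_1$-norm at most $t=1/\eta$. We treat them according to (iii). They will contribute $O(1/\eta)$ to each row sum, by Lemma 3.

*Blocks:* In each row, list the other nonzero entries by nonincreasing cost. The *mass* of a set of entries is the sum of their absolute values. While the remaining list has mass $S>4$, split off its longest prefix of mass at most $S/2$ as the next block. This block has mass at least $S/4$. What remains at the end is the *tail*, of mass at most 4.

We omit the row index when it is clear. Let $s_l$ be the total mass behind block $l$. Then block $l$ has mass at most $s_l$, and $s_{l+1}\le\frac34s_l$. Let $\xi_l$ be the power of 8, with integer exponent, such that
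$$\xi_l\le\eta\sqrt{s_l}<8\xi_l,$$
and put $\omega_l=\min\{\xi_l,1/\xi_l\}$. Each value of $\xi_l$ occurs for at most 15 blocks of a row. Hence $\sum_l\omega_l\le20$. Let $\alpha_l$ be the vector that has the entries $\eta a_{kj}/(8\xi_l)$ on block $l$ and is zero elsewhere. Its squared norm is at most $s_l\eta^2/(64\xi_l^2)\le1$.

*Groups:* We form one group for each column $v$. For every row $k$ in which $a_{kv}$ is listed, and every block $l$ lying entirely before this entry, the group contains $\alpha_{kl}$ with weight $c_{kv}|a_{kv}|\omega_{kl}/20$. The weights in a group sum to at most 1.

To check the last condition in (1), fix a column $j$ and a row $k$ where its entry lies in a block $l$. The vector $\alpha_{kl}$ occurs only in the groups of entries behind this block. These entries have total mass $s_l$ and costs at most $c_{kj}$. So row $k$ contributes at most
$$c_{kj}s_l\cdot\frac{\eta^2a_{kj}^2}{64\xi_l^2}\le c_{kj}|a_{kj}|,$$
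and the sum over $k$ is at most 1. Lemma 3 now yields signs such that, with $Z_{kl}=\alpha_{kl}\cdot\sigma$,
$$\sum_kc_{kv}|a_{kv}|\sum_{l\text{ before }v}\omega_{kl}(1+Z_{kl}^4)=O(1)\quad\text{for every } v.\tag{6}$$

*Corrections:* Fix a row. The signed sum of block $l$ is $D_l=8\xi_lZ_l/\eta$. Give the block the tolerance $\tau_l=0$ if $\xi_l\ge1$, and $\tau_l=\xi_l^{1/3}/\eta$ otherwise. Then $\sum_l\tau_l\le15/\eta$. Define
$$\theta_l=(|D_l|-\tau_l)_+/s_l\in[0,1].$$
Recall that $s_l\ge\xi_l^2/\eta^2$. If $\xi_l\ge1$, then $\theta_l\le8\eta|Z_l|/\xi_l$. If $\xi_l<1$, then $\theta_l\le D_l^4/(\tau_l^3s_l)\le8^4\eta\xi_lZ_l^4$. In both cases,
$$\theta_l\le8^4\eta\,\omega_l(1+Z_l^4).\tag{7}$$

Let $\gamma_l=\prod_{h<l}(1-\theta_h)$. For an entry in block $l$, where the tail is numbered after the last block, set
$$z_{kj}=\gamma_l\sigma_ja_{kj}-|a_{kj}|\sum_{h<l}\gamma_h\theta_h\operatorname{sgn}D_h.$$
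Since $\gamma_l+\sum_{h<l}\gamma_h\theta_h=1$, we have $|z_{kj}|\le|a_{kj}|$ and
$$|z_{kj}-\sigma_ja_{kj}|\le2|a_{kj}|\sum_{h<l}\theta_h.$$
Together with (6) and (7), this proves (ii).

Finally, the sum of the $z_{kj}$ over the listed entries is $\sum_l\gamma_l(D_l-\theta_ls_l\operatorname{sgn}D_l)$ plus a tail term of absolute value at most 4. The $l$th summand has absolute value at most $\tau_l$. This proves (i). ■

We pass from signs to lotteries by repeated halving, as in Lovász et al. (1986). The budget is reduced geometrically in the early rounds, where row errors count less.

**Theorem 5** *For $j=1,\dots,n$, let rational costs $c_{kj}\ge0$, a rational weight $w_j\in(0,1]$, and a rational lottery with mean $(\bar x_{kj})_k$ be given. Assume that every vector $v$ in the $j$th lottery has $\sum_kc_{kj}v_k\le1$. For $0<\eta\le1$ we can find, in polynomial time, a vector $(v_{kj})_k$ from each lottery and a matrix $X\in\{0,1\}^{m\times n}$ such that*
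$$\forall j:\ \sum_kc_{kj}|x_{kj}-v_{kj}|\le\eta,\qquad\qquad\forall k:\ \Big|\sum_jw_j(x_{kj}-\bar x_{kj})\Big|=O(1/\eta).$$

**Proof** After scaling $\eta$ by a constant, it suffices to obtain $O(\eta)$ in the first inequality, and we may assume that $\eta$ is below a suitable absolute constant. By the *distance* of two vectors belonging to $j$ we mean their $\ell_1$-distance weighted by the $c_{kj}$.

Let $q$ be the largest support size, and let $2^h$ be the least power of two that is at least $nq$. Round all probabilities up or down to multiples of $2^{-h}$, keeping their sums equal to 1. Each row sum changes by at most 1. Now every $j$ has a list of $2^h$ equally likely vectors.

We halve the lists in rounds $l=h-1,\dots,0$. Every vector in a list will lie in $[0,1]^m$ and be within distance 1 of an *ancestor* in the original lottery. In particular, it has cost at most 2.

In round $l$, split each list into $2^l$ pairs. A pair $v,v'$ in list $j$ gives a column with entries $a_k=w_j(v_k-v_k')/2$ and costs $c_{kj}/(2w_j)$. These columns satisfy the assumption of Lemma 4, which we apply with $\eta_l=(3/4)^l\eta$. Let $\sigma$ and $z$ be the sign and the corrected column of the pair. Replace the pair with
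$$(v+v')/2+z/w_j\in[0,1]^m.$$
The *parent* of this vector is $v$ if $\sigma=1$, and $v'$ otherwise. It inherits the ancestor of its parent.

By (ii), the new vector is at distance $O(\eta_l)$ from its parent. These distances sum to $O(\eta)\le1$ over all rounds. By (iii), it agrees with its parent wherever $c_{kj}>2\eta$. By (i), each weighted row sum of the list means changes by
$$2^{-l}\,O(1/\eta_l)=O\big((2/3)^l/\eta\big),$$
which sums to $O(1/\eta)$. To keep the numbers short, we also round fractional entries to $O(\log(2mnq/\eta))$ bits after each round. This adds negligible errors.

We are left with one vector $(y_{kj})_k$ for each $j$, at distance $O(\eta)$ from its ancestor $(v_{kj})_k$. All its fractional entries have $c_{kj}\le2\eta$. Consider the row functions $\sum_jw_jy_{kj}$ and the column functions $\sum_kc_{kj}|y_{kj}-v_{kj}|$. Both are affine on the unit cube, because $v_{kj}\in\{0,1\}$.

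As long as fractional entries exist, they outnumber the rows and columns that contain at least three of them. So we can move the fractional entries, keeping the functions of these rows and columns fixed, until one more entry becomes integral. We repeat this until the matrix is integral. A function can change only when it has at most two fractional entries left. Hence a row function changes by at most 2, and a column function by at most $4\eta$. ■

The main result follows at once.

**Theorem 6** *For $0<\eta\le1$ we can compute, in time polynomial in the input length and $1/\eta$, a deterministic strategy $X$ with*
$$\mathrm{err}_j(X)\le(1+\eta)\varepsilon_j\quad\text{for all } j,\qquad \mathrm{size}(X)\le\mathrm{OPT}+O(1/\eta).$$

**Proof** Apply Theorem 5 to the lotteries from Proposition 2, with $c_{kj}=p_{kj}/((1+\eta)\varepsilon_j)$. The errors are at most $(1+\eta)^2\varepsilon_j\le(1+3\eta)\varepsilon_j$. The size bound follows from Comment (2). Now replace $\eta$ with $\eta/3$. ■

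## 5. Exact Error Bounds

Without slack, no corrections are available. We use instead the knapsack cover inequalities of Carr et al. (2000), the elimination of cycles from Bergkvist et al. (2006, Theorem 9), and rounding along a forest as in Lenstra et al. (1990).

**Theorem 7** *We can compute in polynomial time a deterministic strategy $X$ with $\mathrm{err}_j(X)\le\varepsilon_j$ for all $j$ and $\mathrm{size}(X)\le2\,\mathrm{OPT}+1$.*

**Proof** Write $y_{kj}=1-x_{kj}$. Let $S$ be a set of observations with $D=\sum_{k\in S}p_{kj}-\varepsilon_j>0$. A deterministic strategy that respects $\varepsilon_j$ must keep $H_j$ on a part of $S$ of probability at least $D$. Hence it satisfies
$$\sum_{k\in S}\min\{p_{kj},D\}\,y_{kj}\ge D.\tag{8}$$

For a given bound on the size, run the ellipsoid method on the polytope defined by this bound, by $0\le y_{kj}\le1$, and by all inequalities (8). Of the latter, test only those for the sets $S_j=\{k:y_{kj}<1/2\}$ of the current point. In polynomial time we either find a point that passes all tests, or learn that the polytope is empty. OPT is a multiple of a known rational number of polynomial length. So binary search gives a point of size at most OPT that passes the tests.

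Let $D_j$ be the value of $D$ for $S_j$. Set $y'_{kj}=1$ for $k\notin S_j$. For $k\in S_j$, set $y'_{kj}=2y_{kj}$ if $D_j>0$ and $p_{kj}>0$, and $y'_{kj}=0$ otherwise. Then $y'\le2y$. Columns with $D_j\le0$ are integral and respect their error bounds. The other columns satisfy
$$\sum_{k\in S_j}\min\{p_{kj},D_j\}\,y'_{kj}\ge2D_j.\tag{9}$$

View the fractional entries of $y'$ as edges between rows and columns. On a cycle with $2l$ edges there is a nonzero change that preserves the $l$ left-hand sides of (9) and $l-1$ of the row sums $\sum_jw_jy'_{kj}$. Choose its sign so that the last row sum does not increase, and move until an entry becomes integral. Repeating this, we obtain a forest.

Root each tree. Round an edge to 0 if its row is the parent, and to 1 if its column is the parent. Every column loses at most one term of (9), of value at most $D_j$. So $H_j$ is kept on a part of $S_j$ of probability at least $D_j$, and its error is at most $\varepsilon_j$. Every row gains at most one hypothesis. Hence the size is at most $2\,\mathrm{OPT}+1$. ■

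## 6. Can the Bounds Be Improved?

In this section we fix any rational $\varepsilon\in(0,1/2)$ and consider only instances with unit weights and all $\varepsilon_j=\varepsilon$. Both lower bounds use the same construction.

We start from a set of Boolean variables and an integer $L$. Each literal gets a *cloud* of $L$ *basic* hypotheses. Each variable gets a *variable observation*, whose *members* are the $2L$ hypotheses in its two clouds. Further observations, the *tests*, have sets of members that are specified later.

A basic hypothesis puts probability $\varepsilon$ on its variable observation. It spreads another $\varepsilon$ evenly over the tests of which it is a member, if there are any, and puts the rest on a private observation. Finally, every variable observation and every test has its own *probe*, a hypothesis that produces it with probability 1.

The construction has two properties.

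(A) *If some truth assignment leaves at most $L$ members of every test in clouds of false literals, then $\mathrm{OPT}\le L+1$.*

Discard the clouds of false literals at their variable observations, and the clouds of true literals at all their tests. Also discard every hypothesis wherever it has probability zero. All errors are at most $\varepsilon$, and every list has at most $L+1$ entries.

(B) *Let $0\le\eta\le1$, and let a deterministic strategy have errors at most $(1+\eta)\varepsilon$ and size at most $L+1+\Delta$. Call a basic hypothesis* marked *if it is discarded at its variable observation. Then every test keeps at most $L+\Delta$ members, every variable has at least $L-\Delta$ marked hypotheses, and a marked hypothesis is discarded in at most an $\eta$ fraction of its tests.*

A probe must be kept at its observation, since $(1+\eta)\varepsilon<1$. When it is the target, the expected list size is the size of that one list. This gives the first two statements. The third holds because a marked hypothesis has already used error $\varepsilon$.

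**Theorem 8** *For every fixed integer $L\ge2$, it is NP-hard to distinguish $\mathrm{OPT}\le L+1$ from $\mathrm{OPT}>2L-1$. Hence, unless P = NP, no polynomial-time algorithm that respects the error bounds guarantees a deterministic strategy of size $(2-\delta)\mathrm{OPT}+c$, for any constants $\delta>0$ and $c$.*

**Proof** Let $g=L-1$. Austrin et al. (2017) proved the following for formulas with clauses of width $2g+1$. It is NP-hard to distinguish those that have an assignment with at least $g$ true literals in every clause from unsatisfiable ones. We may assume that the variables in each clause are distinct. Otherwise replace each variable with $4g+1$ copies, and each clause with all its versions on distinct copies. A satisfying assignment of the new formula gives one of the old formula by majority vote.

For every clause and every choice of one hypothesis from the cloud of each of its literals, create a test with these members. In the first case, (A) gives $\mathrm{OPT}\le L+1$.

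Now suppose that $\mathrm{OPT}\le2L-1$, and apply (B) with $\eta=0$ and $\Delta=L-2$. Choose one marked hypothesis for each variable, and declare its literal false. If some clause were false, the chosen hypotheses of its literals would form a test that keeps $2L-1>L+\Delta$ members. So the formula is satisfiable. ■

The next reduction amplifies the hardness of set splitting, in the spirit of Charikar et al. (2011).

**Theorem 9** *For every fixed $\eta\in(0,10^{-4}]$, unless P = NP, no polynomial-time algorithm always finds a deterministic strategy with errors at most $(1+\eta)\varepsilon$ and size at most $\mathrm{OPT}+10^{-8}/\eta$.*

**Proof** Given a family of sets of four variables, say that an assignment *splits* a set if exactly two of its variables are true. By Guruswami (2004), it is NP-hard to distinguish families where some assignment splits all sets from those where every assignment fails on at least $1/13$ of the sets.

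Let $L$ be the largest even integer with $L\le(5200\eta)^{-2}$. For each set take two quadruples, its four positive literals and its four negative literals. For each quadruple and each choice of $L/2$ hypotheses from each of its clouds, create a test with these $2L$ members. If all sets can be split, then $\mathrm{OPT}\le L+1$ by (A).

Now take a family of the second kind and a strategy as in (B), with $\Delta\ge0$. Let $Y$ be the number of marked members of a uniformly random test. At least $Y-L-\Delta$ of them are discarded at this test. Counting incidences between tests and members gives $E(Y-L-\Delta)_+\le2L\eta$. Averaging over the two quadruples of each set gives $EY\ge L-\Delta$. Hence
$$E|Y-L|=2E(Y-L)_+-E(Y-L)\le3\Delta+4L\eta.\tag{10}$$

Declare a variable false if at least half of its positive cloud is marked, and true otherwise. Consider the positive quadruple of a set that is not split. We claim that $E|Y-L|\ge\sqrt L/25$, conditional on this quadruple. Let $f_1,\dots,f_4$ be the marked fractions of its clouds.

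If no $f_i$ lies in $[1/8,7/8]$, then $|\sum_if_i-2|\ge1/2$. So the conditional mean of $Y$ differs from $L$ by at least $L/4$, and the claim holds.

Otherwise take a cloud with $f_i\in[1/8,7/8]$. Generate its random half by drawing a random perfect matching and tossing a fair coin for each pair. Let $t\le L/2$ be the number of pairs with exactly one marked hypothesis. Then $Et\ge Lf_i(1-f_i)\ge7L/64$. Given everything except the coins of these pairs, $Y$ is a constant plus half a sum of $t$ random signs. By symmetry and Khintchine's inequality, its mean distance from $L$ is at least $\frac12\sqrt{t/3}\ge t/\sqrt{6L}$. The expectation of this bound exceeds $\sqrt L/25$, which proves the claim.

At least $1/26$ of the quadruples are of this kind. So (10) gives $\sqrt L/650\le3\Delta+4L\eta$. By the choice of $L$, we have $4L\eta\le\sqrt L/1300$ and $\sqrt L\ge1/(10400\eta)$. Therefore $\Delta\ge\sqrt L/3900>10^{-8}/\eta$. An algorithm as in the statement would thus distinguish the two cases. ■

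The same argument shows, with no complexity assumption, that the order $1/\eta$ in Theorem 5 is optimal. Use the family of all four-element subsets of five variables, which is of the second kind. Let each basic hypothesis choose between its two options in (A) with equal probabilities. The mean of these lotteries has size at most $L+1$. With costs $p_{kj}/\varepsilon$, any rounding as in Theorem 5 has errors at most $(1+\eta)\varepsilon$. So it changes some row sum by more than $10^{-8}/\eta$.

Two questions remain open. One is whether a simple and fast algorithm achieves the guarantee of Theorem 6. The other concerns ordered hypotheses, such as torsion angles, where one may require every list to be an interval. Our corrections do not preserve this property.

## 7. Application Note: Replicated Jobs and Set Systems

Theorem 5 does not refer to probabilistic inference, and we mention two other uses.

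In the first, job $k$ has $d_k$ replicas that must run on distinct machines. A replica takes time $p_{kj}$ on machine $j$, and this machine has a deadline $T_j>0$. With one replica per job, this is scheduling on unrelated machines. There, meeting the deadlines up to a factor below $3/2$ is NP-hard (Lenstra et al., 1990). Omitting a bounded number of replicas of each job removes the obstacle. The statement is of interest when the $d_k$ are large.

**Corollary 10** *Let $0<\eta\le1$. If a schedule meeting all deadlines exists, then in time polynomial in the input length and $1/\eta$ we can find one with loads at most $(1+\eta)T_j$ that omits only $O(1/\eta)$ replicas of each job.*

**Proof** Use the flows from Proposition 2 with $T_j$ in place of $\varepsilon_j$. Replace the objective with the constraints $\sum_j\bar x_{kj}\ge d_k$. Round as in Theorem 6, with unit weights, and delete surplus replicas. ■

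The second use is a Beck–Fiala theorem with no assumption on the degrees.

**Corollary 11** *For every finite set system and every $0<\eta\le1$, we can color the elements red and blue, and let each element use the opposite color in at most an $\eta$ fraction of the sets containing it, so that every set has discrepancy $O(1/\eta)$.*

**Proof** Let element $j$ lie in $d_j\ge1$ sets. Its lottery chooses all of these sets or none, with equal probabilities. Let $c_{kj}=1/d_j$ for these sets, and $c_{kj}=2$ for the others, so that those entries cannot change. Apply Theorem 5 with unit weights. ■

If all degrees are at most $t$ and $\eta=1/(t+1)$, no element can change its color anywhere, and we recover the $O(t)$ bound of Beck and Fiala (1981).
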